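# A SHORT PROOF THAT THE EXAMPLES OF MURTY AND FATHI COUNT IN GRAY CODE

Claude

*Autonomous unpublished manuscript*

## Abstract

Cottle observed that Lemke's algorithm and Murty's algorithm, applied to the exponential linear complementarity problems of Murty and Fathi, run through the complementary bases in Gray code order. We prove this for both algorithms and both families from a single triangular system of equations, with no induction on the order of the problem. For Lemke's algorithm we also determine which right-hand sides, interior to the final cone, produce the Gray code without ties. This supplies a hypothesis needed in the case of Fathi's matrix, where it is not enough for the right-hand side to have decreasing components.

## 1. Introduction.

The linear complementarity problem $(q,A)$ of order $n$ asks for vectors $w$ and $z$ with

$$w-Az=q,\qquad w\ge 0,\quad z\ge 0,\qquad z^Tw=0. \tag{1}$$

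When $A$ is a P-matrix (all principal minors positive), it can be solved by the method of Lemke [8] or by that of Murty [9], called methods I and II below. Murty [10] showed that both may take exponentially many pivots when $A$ is the lower triangular matrix $M$ with ones on the diagonal and twos below it. Fathi [3] did the same for the positive definite matrix $F=MM^T$. The central result of Cottle's report [2], its Theorems 1–4, is that in all four cases the successive bases spell out the Gray code of the integers $0,1,\dots,2^n-1$.

The argument in [2] first develops recursions for the sequence of pivot indices and then uses a separate induction on $n$ in each case. The two cases involving $F$ rely on further work of Fathi. One quotes a lemma comparing the runs of method II on three different matrices, and the other is referred to an inductive proof in [3].

Our main aim is a direct and complete proof of all four cases. Subtracting the last equation in (1) from the others leaves a triangular system. From it we find that the signs of $B^{-1}e$, where $e=(1,\dots,1)^T$, give the binary digits of the number encoded by the basis $B$. Consequently each pivot of method II adds one to that number, and each pivot of method I increases it. A one-line estimate then shows that method I can skip no basis. The only result we quote is that (1) has a unique solution when $A$ is a P-matrix.

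A second aim is to make the fourth case precise. Theorem 4 of [2] concerns a line in direction $e$ that is meant to cross all $2^n$ complementary cones of $F$. We prove it for every such line crossing the interiors of the cones, and we determine all these lines. However, the only condition displayed in [2, (26)] is that the line contain a point with positive, strictly decreasing components. Under that condition alone the statement is false, as an example of order 3 will show.

Section 2 fixes the notation, and Section 3 establishes two properties of the bases. Section 4 deduces the four cases. Section 5, which is not needed for the proof, contains the converse and the counterexample. Section 6 discusses related work.

## 2. Notation and background.

Throughout, $n\ge2$ and $A$ is either $M$ or $F$. Both are P-matrices, since $M$ is triangular with unit diagonal and $F$ is positive definite. Hence (1) has exactly one solution for every $q$ [12].

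For $c\in\{0,1\}^n$, the *complementary basis* $B(c)$ has $j$-th column $I_{\cdot j}$ if $c_j=0$ and $-A_{\cdot j}$ if $c_j=1$. It is nonsingular, because its determinant is a principal minor of $A$ up to sign. The *basic variables* for a right-hand side $q$ are the components of $x=B(c)^{-1}q$. They correspond to

$$z_j=c_jx_j,\qquad w=x-z .$$

The basis is *feasible* for $q$ if $x\ge0$, and the vectors $q$ for which this holds form the *complementary cone* $\operatorname{pos}B(c)$. The interior of the cone is given by $x>0$. At an interior point, the unique solution of (1) has $z_j>0$ exactly when $c_j=1$, so no other complementary basis is feasible there.

A *pivot on $i$* replaces $c_i$ by $1-c_i$. Both methods start from $c=0$, and we take them in the forms used in [2].

*Method I (parametric form).* Let $q\not\ge 0$, and consider the right-hand side $q-te$. The initial basis is feasible for all $t\le\min_i q_i$. Increase $t$. Whenever any further increase would make a basic variable negative, pivot on its index; a *tie* occurs if there are several such variables. The variable being exchanged is zero, so the pivot leaves $x$ unchanged. Stop on reaching $t=0$.

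*Method II.* While $B(c)^{-1}q$ has a negative component, pivot on the largest index of such a component.

To each $c$ we attach binary digits $b_i\in\{0,1\}$ and a number $\nu$:

$$b_i\equiv c_1+\cdots+c_i \pmod 2,\qquad \nu=\sum_{i=1}^n b_i2^{n-i}.$$

By definition, $c$ is the *Gray code* of $\nu$. We say that a method *counts in Gray code* if its successive bases have the numbers $0,1,\dots,2^n-1$. In the notation of [2], it then generates the pivot sequence $k_n(0),\dots,k_n(2^n-2)$. The last basis in this order is

$$B^*=B(1,0,\dots,0)=[-A_{\cdot1},I_{\cdot2},\dots,I_{\cdot n}].$$

A pivot on $i$ complements $b_i,\dots,b_n$ and leaves the earlier digits alone. This gives the only property of the code that we need:

$$\text{a pivot on } i \text{ with } b_i=0 \text{ increases } \nu;\ \text{ if } b_i \text{ is the last zero digit, it adds } 1. \tag{2}$$

## 3. Properties of the complementary bases.

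Since $w=x-z$, the equation $B(c)x=q$ can be written

$$x-(I+A)z=q. \tag{3}$$

The entries of $I+M$ are 2 on and below the diagonal and 0 above it. Also $F_{ii}=4(i-1)+1$ and $F_{ij}=F_{ji}=4(i-1)+2$ for $i<j$, so that

$$(I+F)_{ij}=4\min(i,j)-2 .$$

Subtracting row $n$ of (3) from row $i$ therefore gives

$$x_i+\sum_{j>i}h_{j-i}\,c_jx_j=x_n+q_i-q_n,\qquad i=1,\dots,n, \tag{4}$$

where $h_m=2$ if $A=M$, and $h_m=4m$ if $A=F$. Conversely, (4) says that all components of $B(c)x-q$ are equal, that is, that $B(c)x$ lies on the line

$$L(q)=\{q-te:\ t\in\mathbb R\}.$$

**Proposition 1.** For every $c$, the $i$-th component of $B(c)^{-1}e$ is positive if $b_i=0$ and negative if $b_i=1$.

*Proof.* Take $q=e$ in (3) and (4), and put $\sigma_i=1-2c_i=(-1)^{c_i}$. We must show that $x_i$ has the sign $\sigma_1\cdots\sigma_i$.

If $A=M$, the first row of (3) is $\sigma_1x_1=1$, and subtracting consecutive equations (4) gives $\sigma_ix_i=x_{i-1}$. Thus $x_i=\sigma_1\cdots\sigma_i$.

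If $A=F$, subtracting consecutive equations (4) gives

$$x_{i+1}-x_i=4\sum_{j>i}c_jx_j .$$

Define $x_0$ and $x_{n+1}$ by requiring this for $i=0$ and $i=n$ as well. Then $x_{n+1}=x_n$, and the first row of (3) becomes $x_0+x_1=2$. Subtracting once more, we get

$$x_{i-1}=2\sigma_ix_i-x_{i+1},\qquad i=1,\dots,n. \tag{5}$$

Here $x_n\neq0$, since otherwise $x_0,\dots,x_{n+1}$ would all vanish. If $x_i\ne0$ and $|x_i|\ge|x_{i+1}|$, then (5) shows that $x_{i-1}$ has the sign of $\sigma_ix_i$ and that $|x_{i-1}|\ge|x_i|$. This applies in turn to $i=n,\dots,1$. Finally, $|x_0|\ge|x_1|$ and $x_0+x_1=2$ force $x_0>0$. Hence $x_i$ has the sign $\sigma_1\cdots\sigma_i$. □

Put $\kappa=2$ if $A=M$ and $\kappa=4$ if $A=F$. In both cases $h_1=\kappa$ and $h_{m+1}\le\kappa h_m$.

**Proposition 2.** If

$$q_{i-1}-q_n>\kappa\,(q_i-q_n),\qquad i=2,\dots,n, \tag{6}$$

then $L(q)$ meets the interior of every complementary cone.

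*Proof.* Choose $\varepsilon>0$ so small that the numbers $r_i=\varepsilon+q_i-q_n$ satisfy $r_{i-1}>\kappa r_i$ for $i=2,\dots,n$. Given $c$, set $x_n=\varepsilon$ and solve (4) for $x_{n-1},\dots,x_1$ in turn. If $x_i,\dots,x_n$ are positive, then so is

$$x_{i-1}=r_{i-1}-\sum_{j\ge i}h_{j-i+1}c_jx_j\ \ge\ r_{i-1}-\kappa\Big(x_i+\sum_{j>i}h_{j-i}c_jx_j\Big)=r_{i-1}-\kappa r_i .$$

Thus $x>0$, and $B(c)x$ is a point of $L(q)$ interior to $\operatorname{pos}B(c)$. □

## 4. Application to the examples of Murty and Fathi.

### 4.1 Method II.

The following statement comprises Theorems 2 and 3 of [2].

**Theorem 1.** Method II counts in Gray code on both $(-e,M)$ and $(-e,F)$.

*Proof.* By Proposition 1, the negative components of $B(c)^{-1}(-e)$ are those with $b_i=0$. The method pivots on the last of them, which by (2) adds 1 to $\nu$. It starts at $\nu=0$ and stops when no zero digit remains, that is, at $\nu=2^n-1$. □

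### 4.2 Method I.

**Theorem 2.** Let $A$ be $M$ or $F$, and let $q$ be interior to $\operatorname{pos}B^*$. Suppose that $L(q)$ meets the interior of every complementary cone, as it does when (6) holds. Then method I counts in Gray code on $(q,A)$, and no ties occur.

*Proof.* Ignore the stopping rule for the moment, let $t$ run through all of $\mathbb R$, and break any ties arbitrarily. The basic variables are

$$B(c)^{-1}q-t\,B(c)^{-1}e .$$

By Proposition 1, those that decrease are the ones with $b_i=0$. By (2), every pivot therefore increases $\nu$. In particular there are finitely many pivots, and the cones of the bases visited cover $L(q)$.

Each complementary basis is the only feasible one at some point of $L(q)$, so each is visited. Thus $\nu$ takes all the values $0,1,\dots,2^n-1$ in increasing order. A tie would permit two different runs, so there is none. Finally, the only basis feasible at $t=0$ is the last one, $B^*$, so the stopping rule omits no pivot. □

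**Corollary.** Let $A$ be $M$ or $F$, and let $q_i=\kappa^{n+1-i}-\kappa^{n+1}$ for $i=1,\dots,n$. Method I counts in Gray code on $(q,A)$, and on $(p,A)$ for every $p\in L(q)$ interior to $\operatorname{pos}B^*$.

*Proof.* At every point of $L(q)$, the left side of (6) exceeds the right side by $\kappa^2-\kappa>0$. Since $A_{\cdot1}=(1,2,\dots,2)^T$, the components of $(B^*)^{-1}q$ are $-q_1$ and

$$q_i-2q_1=\kappa^{n+1-i}+(\kappa-2)\kappa^n,\qquad i=2,\dots,n.$$

All are positive, so $q$ is interior to $\operatorname{pos}B^*$. Now apply Theorem 2. □

For $A=M$ this is Murty's vector $q_i=-\sum_{j=n+1-i}^n2^j$, and we have Theorem 1 of [2]. For $A=F$, our Theorem 2 is Theorem 4 of [2] for every line in direction $e$ that crosses the interiors of all the cones. The line of the Corollary, which passes through $(4^n,\dots,4^2,4)^T$, is an explicit one. This completes the proof of the four cases.

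*Remark 1.* The critical parameter values for Murty's example, which are carried through the induction in [2], follow as well. The matrix $B(c)$ is integral and triangular with diagonal entries $\pm1$, so $B(c)^{-1}q$ has even components. The components of $B(c)^{-1}e$ are $\pm1$. Pivots therefore occur at even integers $t$ with $q_n\le t<0$. These values are distinct, because every basis is used on an open interval. There are $2^n-1$ pivots and $2^n-1$ such integers. Hence the critical values of $z_0=t-q_n$ are $0,2,4,\dots$.

## 5. Conditions for obtaining the Gray code.

The growth condition (6) is necessary as well as sufficient.

**Theorem 3.** Let $A$ be $M$ or $F$, and let $q$ be interior to $\operatorname{pos}B^*$. The following are equivalent:

(i) the inequalities (6) hold;

(ii) $L(q)$ meets the interior of every complementary cone;

(iii) method I counts in Gray code on $(q,A)$ without ties.

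*Proof.* In view of Proposition 2 and Theorem 2, we need only derive (i) from (iii). Fix $i\ge2$ and let $c$ be the $i$-th unit vector. Its digits are $b_1=\dots=b_{i-1}=0$ and $b_i=\dots=b_n=1$. Its number is odd, so by (2) the method enters $B(c)$ through a pivot on $n$. At that moment $x_n=0$, and (4), applied to $q-te$, gives

$$x_i=q_i-q_n,\qquad x_{i-1}=q_{i-1}-q_n-\kappa(q_i-q_n).$$

The pivot changes neither $x$ nor the digit $b_{i-1}=0$. In the preceding basis, then, $x_{i-1}$ is nonnegative and, by Proposition 1, decreasing. As there is no tie, it is positive. □

*Remark 2.* The Gray code always calls for the largest index among the decreasing variables. If ties are broken by least index, as suggested in [2, Section 5.1], any tie therefore causes a departure from the code. With that rule, the words "without ties" may be dropped from (iii).

*Remark 3.* The point $\bar p=(3,2,1)^T$ satisfies condition (26) of [2], namely $0<\bar p_n<\dots<\bar p_1$. Take

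$$F=\begin{pmatrix}1&2&2\\2&5&6\\2&6&9\end{pmatrix},\qquad q=\bar p-6e=\begin{pmatrix}-3\\-4\\-5\end{pmatrix}.$$

Then $(B^*)^{-1}q=(3,2,1)^T$, so $q$ is interior to $\operatorname{pos}B^*$. With $z_0=t+5$, the first pivot is on 3 at $z_0=0$, after which

$$w_1=2-\tfrac79z_0,\qquad w_2=1-\tfrac13z_0,\qquad z_3=\tfrac19z_0 .$$

The variable $w_1$ vanishes at $z_0=18/7$, before $w_2$ does. The second pivot is thus on 1, whereas the Gray code requires 2. So in Theorem 4 of [2], the crossing of all the cones must be read as a hypothesis; it does not follow from (26). This does not affect Fathi's result that suitable lines exist, which Proposition 2 proves again.

## 6. Connections with earlier work.

The matrices, the exponential pivot counts, and the idea of a line crossing every complementary cone are due to Murty [10] and Fathi [3]; see also [11, Chapter 6]. The identification with the Gray code is Cottle's. Our theorem and equation references to [2] are to the technical report, and our description of [3] follows the account given there.

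Stickney and Watson [13] introduced the orientation of the $n$-cube by the signs of $B(c)^{-1}q$; a later treatment is [4]. In that language, Proposition 1 says that $(-e,M)$ and $(-e,F)$ both induce the orientation of the Klee–Minty cube [7]. The description of that orientation by parities of partial sums, and the counting principle (2), are well known; see Gärtner, Henk and Ziegler [5]. Cottle [2, Section 6] already pointed out that the Klee–Minty path is a Gray code path.

Back substitution against geometrically growing right-hand sides, as in Proposition 2, is familiar from textbook versions of the Klee–Minty example [1, Chapter 4]. In fact, for Murty's data and $x_n=0$, system (4) reads

$$w_i+z_i+2\sum_{i<j<n}z_j=2(2^{n-i}-1),\qquad i=1,\dots,n-1 .$$

Up to scaling and reversal of the indices, these are the constraints of the Klee–Minty variant of Kitahara and Mizuno [6]. What the present note adds is the reduction of both examples to (4), the treatment of Fathi's matrix by the recurrence (5), and the exact condition (6).
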